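\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Linear Probability Forecasting without Mixability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm mAAR of Zhdanov and Kalnishkan forecasts a distribution on $d$ classes and has logarithmic regret against linear functions under the Brier loss. We give a short elementary proof of their bound, for the same algorithm and with the same constants. The proof bounds the regret on each step by a variance under the algorithm's own forecast, and it needs neither mixability nor integration. A few more lines reduce the coefficient of $\ln T$ by the factor $d/2$. The bound for the kernelized algorithm also follows.
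\end{abstract}

\section{Introduction}
In online regression a learner sees inputs one at a time and predicts the outcome of each before it is revealed (see \citealp{CBL2006}). Nothing is assumed about the origin of the data, and the learner is judged against the best linear function chosen in hindsight. We consider outcomes that are probability distributions on $d$ classes, with predictions scored by the square loss of \citet{Brier1950}.

For this problem \citet{ZK2010,ZK2012} designed the algorithm mAAR and proved that its regret is logarithmic. Their proof starts from the mixability of the Brier game, which \citet{VZ2009} established by computing the Gauss--Kronecker curvature of a hypersurface. Mixability is then extended to experts outside the simplex and to outcomes inside it. Finally, the general guarantee of the Aggregating Algorithm is applied to a Gaussian prior and the integrals are evaluated. The curvature criterion of \citet{ERW2012} offers another route to the first of these steps, but leaves the others in place.

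We replace all of these steps by one observation. The regret of mAAR on a single step is a convex quadratic function of the outcome. It is maximal at every vertex to which the forecast gives positive probability, and it is at most zero when the outcome equals the forecast. Its maximum is therefore at most the gap in Jensen's inequality, which for a quadratic function is a variance. These variances sum to at most a log-determinant.

The closest earlier argument is that of \citet{Forster1999}. He simplified the analysis of Vovk's algorithm for scalar outcomes \citep{Vovk2001} by comparing the learner's loss with the increments of the best regularized loss; see also \citet{AW2001}. We use the same comparison. The equalizing property of the forecast on its support appears in the proof of Proposition~1 of \citet{VZ2009}. Reading regret as a Jensen gap is due to \citet{AABR2009}, and outcomes drawn from the learner's own forecast occur in the minimax solution of the Brier game without inputs by \citet{KMB2014}. Our contribution is to combine these ideas into a direct analysis of mAAR. We know of no earlier proof of its bound that avoids mixability.

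Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:alg} recalls the algorithm. The whole proof of the main theorem is in Section~\ref{ssec:main}. The remaining sections are not needed for it: Section~\ref{ssec:better} sharpens the bound, Section~\ref{sec:kernel} treats kernels, and Section~\ref{sec:disc} compares mAAR with related algorithms.

\section{Framework}\label{sec:frame}
Let $d\ge2$, and let $\Omega\subset\R^d$ be the probability simplex, with vertices $e_1,\dots,e_d$ and centre $u=(1/d,\dots,1/d)'$. A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. On step $t=1,2,\dots$ the learner receives $x_t\in\R^n$, predicts $\gamma_t$, sees an outcome $y_t\in\Omega$, and loses $\lambda(y_t,\gamma_t)=\|y_t-\gamma_t\|^2$. The outcome need not be a vertex.

An expert is a vector $\alpha=(\alpha_1',\dots,\alpha_{d-1}')'\in\R^{n(d-1)}$ made of $d-1$ blocks of length $n$. It predicts $\xi_t(\alpha)=u+Z_t\alpha$, where the $d\times n(d-1)$ matrix $Z_t$ is defined by
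\begin{equation*}
  Z_t\alpha=\Bigl(\alpha_1'x_t,\ \dots,\ \alpha_{d-1}'x_t,\ -\sum_{i=1}^{d-1}\alpha_i'x_t\Bigr)'.
\end{equation*}
Thus the $i$-th block of $Z_t'y$ is $(y^i-y^d)x_t$, and in particular $Z_t'u=0$. The matrix $Z_t'Z_t$ has blocks $2x_tx_t'$ on the diagonal and $x_tx_t'$ elsewhere. We write $L_T(\cdot)$ for the total loss of an expert or an algorithm on the first $T$ steps.

\section{Description of the algorithm}\label{sec:alg}
For a parameter $a>0$ and $t\ge0$ put
\begin{equation*}
  A_t=aI+\sum_{\tau=1}^t Z_\tau'Z_\tau,
  \qquad
  h_t=-2\sum_{\tau=1}^t Z_\tau'y_\tau .
\end{equation*}
In this notation Algorithm~1 of \citet{ZK2010} reads as follows, with $v^+=\max(v,0)$.

\begin{algorithm}[H]
  \caption{Step $t$ of mAAR$(a)$}
  \label{alg:maar}
  \begin{algorithmic}
    \STATE $b_i:=h_{t-1}-Z_t'(e_i+e_d)$ and $z_i:=Z_t'(e_d-e_i)$ for $i=1,\dots,d$.
    \STATE $r_i:=-b_i'A_t^{-1}z_i$ for $i=1,\dots,d$.
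    \STATE Let $s$ be the unique real number with $\sum_{i=1}^d(s-r_i)^+=2$.
    \STATE Predict $\gamma_t\in\Omega$ with components $\gamma_t^i=(s-r_i)^+/2$.
  \end{algorithmic}
\end{algorithm}

To compare with the original, note that $r_d=0$. For $i<d$, the vectors $b_i-h_{t-1}$ and $z_i$ have $i$-th blocks $0$ and $-2x_t$ respectively, and all their other blocks are $x_t$ and $-x_t$ respectively.

\section{Theoretical bound}\label{sec:bound}

\subsection{Linear forecasting}\label{ssec:main}
Let $M_t=\min_\alpha\bigl(L_t(\alpha)+a\|\alpha\|^2\bigr)$, so that $M_0=0$. Since $Z_\tau'u=0$, the function being minimized is $\alpha'A_t\alpha+h_t'\alpha+\sum_{\tau\le t}\|y_\tau-u\|^2$. Completing the square gives
\begin{equation}\label{eq:M}
  M_t=\sum_{\tau=1}^t\|y_\tau-u\|^2-\frac14h_t'A_t^{-1}h_t .
\end{equation}
The following lemma compares the loss of mAAR with the growth of $M_t$.

\begin{lemma}\label{lem:step}
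On every step, $\lambda(y_t,\gamma_t)\le M_t-M_{t-1}+V_t$, where
\begin{equation*}
  V_t=\sum_{i<j}\gamma_t^i\gamma_t^j\,\bigl\|A_t^{-1/2}Z_t'(e_i-e_j)\bigr\|^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix the past and $x_t$, write $\gamma=\gamma_t$, and regard
\begin{equation*}
  R(y)=\lambda(y,\gamma)-(M_t-M_{t-1})
\end{equation*}
as a function of the outcome $y=y_t\in\Omega$. Losses are nonnegative, so $M_t\ge M_{t-1}$ for every outcome. Hence $R(\gamma)\le0$.

Put $w(y)=A_t^{-1/2}(Z_t'y-h_{t-1}/2)$ and $w_i=w(e_i)$. The last term in \eqref{eq:M} is $-\|w(y)\|^2$, and $u'y=1/d$ on $\Omega$. Therefore
\begin{equation*}
  R(y)=c-2\gamma'y+\|w(y)\|^2
\end{equation*}
with $c$ independent of $y$. In particular, $R$ is convex.

By the definition of the algorithm, $r_i=(w_d+w_i)'(w_d-w_i)=\|w_d\|^2-\|w_i\|^2$ and $2\gamma^i+r_i=\max(s,r_i)$. So
\begin{equation*}
  R(e_i)=c+\|w_d\|^2-\max(s,r_i).
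\end{equation*}
If $\gamma^i>0$ then $r_i<s$, and so $R(e_i)=\max_jR(e_j)$. By convexity, every $y\in\Omega$ satisfies
\begin{equation}\label{eq:equalize}
  R(y)\le\max_jR(e_j)=\sum_i\gamma^iR(e_i).
\end{equation}
Since $R(\gamma)\le0$ and $w(\gamma)=\sum_i\gamma^iw_i$, we conclude that
\begin{align*}
  R(y)\le\sum_i\gamma^iR(e_i)-R(\gamma)
  &=\sum_i\gamma^i\|w_i\|^2-\Bigl\|\sum_i\gamma^iw_i\Bigr\|^2\\
  &=\sum_{i<j}\gamma^i\gamma^j\|w_i-w_j\|^2=V_t. \qedhere
\end{align*}
\end{proof}

Summing over the steps gives the main theorem \citep[Theorem~3]{ZK2010}.

\begin{theorem}\label{thm:main}
Let $a>0$ and $T\ge1$. For all inputs with $\|x_t\|_\infty\le X$, all outcomes $y_t\in\Omega$, and all $\alpha\in\R^{n(d-1)}$,
\begin{equation}\label{eq:main}
  L_T(\mathrm{mAAR}(2a))\le L_T(\alpha)+2a\|\alpha\|^2
  +\frac{n(d-1)}{2}\ln\left(\frac{TX^2}{a}+1\right).
\end{equation}
\end{theorem}

\begin{proof}
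Consider mAAR$(a)$ on step $t$ and put $p_i=A_t^{-1/2}Z_t'e_i$. The inequality $\|p_i-p_j\|^2\le2\|p_i\|^2+2\|p_j\|^2$ gives
\begin{equation*}
  V_t\le\sum_i2\gamma_t^i(1-\gamma_t^i)\|p_i\|^2
  \le\frac12\sum_i\|p_i\|^2
  =\frac12\tr\bigl(A_t^{-1}(A_t-A_{t-1})\bigr).
\end{equation*}
The rest is standard (cf.\ \citealp{HAK2007}). The eigenvalues $\mu$ of $A_t^{-1}A_{t-1}$ are positive, and summing $1-\mu\le-\ln\mu$ over them yields
\begin{equation}\label{eq:trace}
  \tr\bigl(A_t^{-1}(A_t-A_{t-1})\bigr)\le\ln\det A_t-\ln\det A_{t-1}.
\end{equation}
The inequalities of Lemma~\ref{lem:step} for $t=1,\dots,T$ now telescope to
\begin{equation}\label{eq:det}
  L_T(\mathrm{mAAR}(a))\le M_T+\frac12\ln\det(A_T/a).
\end{equation}
By definition, $M_T\le L_T(\alpha)+a\|\alpha\|^2$. Each diagonal entry of $A_T/a$ is at most $1+2TX^2/a$, and hence so is the mean of its eigenvalues. By the inequality of arithmetic and geometric means, $\det(A_T/a)\le(1+2TX^2/a)^{n(d-1)}$. Replacing $a$ by $2a$ gives \eqref{eq:main}.
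\end{proof}

\subsection{A sharper bound}\label{ssec:better}
Estimating $V_t$ by an operator norm instead of a trace improves the dependence on $d$.

\begin{proposition}\label{prop:better}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:better}
  L_T(\mathrm{mAAR}(a))\le L_T(\alpha)+a\|\alpha\|^2
  +\frac{n(d-1)}{d}\ln\left(\frac{dTX^2}{a}+1\right).
\end{equation}
\end{proposition}

\begin{proof}
Put $B_t=(a/d)I+\sum_{\tau\le t}x_\tau x_\tau'$ and $q_t=x_t'B_t^{-1}x_t$. For any $\theta\in\R^{n(d-1)}$ set $\theta_d=-\sum_{i<d}\theta_i$. The Cauchy--Schwarz inequality gives first $\sum_{i=1}^d\|\theta_i\|^2\le d\|\theta\|^2$ and then
\begin{equation*}
  \|Z_t\theta\|^2=\sum_{i=1}^d(\theta_i'x_t)^2
  \le q_t\sum_{i=1}^d\theta_i'B_t\theta_i
  \le q_t\,\theta'A_t\theta .
\end{equation*}
So $Z_tA_t^{-1/2}$ and its transpose have operator norm at most $\sqrt{q_t}$, and
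\begin{equation*}
  V_t\le2q_t\sum_{i<j}\gamma_t^i\gamma_t^j=(1-\|\gamma_t\|^2)\,q_t\le\frac{d-1}{d}\,q_t .
\end{equation*}
Inequality \eqref{eq:trace} holds for any two positive definite matrices, so $q_t\le\ln\det B_t-\ln\det B_{t-1}$. As before, $\sum_{t\le T}q_t\le\ln\det(dB_T/a)\le n\ln(1+dTX^2/a)$. It remains to sum the inequalities of Lemma~\ref{lem:step}.
\end{proof}

Write $v=TX^2/a$. Since $\frac{d-1}{d}=\frac{d-2}{2d}+\frac12$ and $\ln(1+dv)\le d\ln(1+v)$, the last term of \eqref{eq:better} is at most
\begin{equation*}
  \frac{n(d-2)}{2}\ln(1+v)+\frac n2\ln(1+dv).
\end{equation*}
Thus \eqref{eq:better} also implies the refinement of the main theorem given in \citet[Proposition~2]{ZK2010}.

\section{Kernelization}\label{sec:kernel}
Now let the inputs come from an arbitrary set, and let $\mathcal F$ be a reproducing kernel Hilbert space on that set with kernel $K$. An expert is a tuple $f=(f_1,\dots,f_{d-1})$ of functions from $\mathcal F$. It predicts as in Section~\ref{sec:frame}, with $f_i(x_t)$ in place of $\alpha_i'x_t$.

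\subsection{Description of the algorithm}
Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$ and let $k_t$ be its last column. Let $G$ be the $(d-1)\times(d-1)$ matrix with $2$ on the diagonal and $1$ elsewhere, and let $g_i$ be its $i$-th column. For $i<d$, let $Y_i\in\R^{t(d-1)}$ have $j$-th block
\begin{equation*}
  \bigl(-2(y_1^j-y_1^d),\ \dots,\ -2(y_{t-1}^j-y_{t-1}^d),\ 1-\delta_{ij}\bigr)'.
\end{equation*}
The algorithm mKAAR$(a)$ of \citet{ZK2010} sets $r_d=0$ and
\begin{equation}\label{eq:dual}
  r_i=Y_i'(aI+G\otimes K_t)^{-1}(g_i\otimes k_t),\qquad i<d,
\end{equation}
and then finds $s$ and $\gamma_t$ as in Algorithm~\ref{alg:maar}.

\subsection{Theoretical bound for the kernelized algorithm}
The passage from \eqref{eq:det} to kernels is the usual one, and uses the same two matrix identities as the original paper.

\begin{theorem}\label{thm:kernel}
For all $a>0$ and $T\ge1$, all inputs and outcomes, and all $f_1,\dots,f_{d-1}\in\mathcal F$,
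\begin{equation*}
  L_T(\mathrm{mKAAR}(a))\le L_T(f)+a\sum_{i=1}^{d-1}\|f_i\|_{\mathcal F}^2
  +\frac12\ln\det\Bigl(I+\frac1aG\otimes K_T\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
Choose an orthonormal basis of the span of $K(x_1,\cdot),\dots,K(x_T,\cdot)$. Let $\phi_t$ be the coordinate vector of $K(x_t,\cdot)$, and let $\alpha_i$ be that of the orthogonal projection of $f_i$ onto the span. Then $f_i(x_t)=\alpha_i'\phi_t$ and $\|\alpha_i\|\le\|f_i\|_{\mathcal F}$.

Run mAAR$(a)$ on the inputs $\phi_t$. On step $t$ put $\Phi=(\phi_1,\dots,\phi_t)$ and $N=I_{d-1}\otimes\Phi$. Then $K_t=\Phi'\Phi$ and, for $i<d$,
\begin{equation*}
  A_t=aI+G\otimes\Phi\Phi',\qquad b_i=NY_i,\qquad N'z_i=-g_i\otimes k_t .
\end{equation*}
From $N'A_t=(aI+G\otimes K_t)N'$ we get $N'A_t^{-1}=(aI+G\otimes K_t)^{-1}N'$. So $-b_i'A_t^{-1}z_i$ equals \eqref{eq:dual}, and the two algorithms make the same predictions. The identity $\det(I+UW)=\det(I+WU)$ gives $\det(A_T/a)=\det(I+a^{-1}G\otimes K_T)$, and the claim follows from \eqref{eq:det}.
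\end{proof}

This is Theorem~5 of \citet{ZK2010} with the determinant normalized as in the proof of their Corollary~1. Their statement displays $\det(aI+G\otimes K_T)$ instead. That form follows from ours when $a\ge1$. It is false when $a<1$, as the zero kernel shows.

\section{Discussion}\label{sec:disc}
Although mAAR was derived by mixing a continuum of experts, its guarantee follows directly from the formula for its predictions. The proof also shows that mAAR is the last-step minimax forecaster in the sense of \citet{Forster1999}. Indeed, predicting $\tilde\gamma$ instead of $\gamma$ increases the average $\sum_i\gamma^iR(e_i)$ in \eqref{eq:equalize} by $\|\tilde\gamma-\gamma\|^2$, and so increases $\max_yR(y)$ by at least as much.

Elementary analyses are known for the Vovk--Azoury--Warmuth forecaster \citep[see][]{Orabona2019}, including its vector-valued version \citep[Appendix~D.3]{FS2020}. They concern a different algorithm, which in our notation predicts $u-\frac12Z_tA_t^{-1}h_{t-1}$. The algorithm mAAR adds half the diagonal of $Z_tA_t^{-1}Z_t'$ to this vector and then projects onto $\Omega$. For example, when $d=3$ and $n=a=x_1=1$, its first prediction is $(5/16,5/16,3/8)'$ and not $u$. The standard analysis of the scalar forecaster, applied with parameter $a/d$ to each coordinate of $y_t-u$, does give the right-hand side of \eqref{eq:better}. So the rate in Proposition~\ref{prop:better} is not new; the point is that mAAR achieves it.

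Finally, \citet[Theorem~2]{ZK2010} bound the regret of their component-wise algorithm by $da\|\alpha\|^2+\frac{nd}{4}\ln(TX^2/a+1)$, and observe that this is asymptotically better than \eqref{eq:main}. Since $(d-1)/d\le d/4$, Proposition~\ref{prop:better} shows that mAAR$(da)$ satisfies that bound as well. The gap between their two guarantees is therefore due to the analysis.

\end{document}
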